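\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Counting Arbitrarily Many Uncorrelated Wideband Sources with a Fixed Linear Array:\\ Sharp Spectral Rank Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many uncorrelated Gaussian wideband sources a linear array can count when the source and noise spectra are continuous but unknown. The answer depends only on the number $K$ of distinct positive lags and on a known bound $\rho$ on the spectral rank, the dimension of the span of the source spectra. If $\rho\le K/2$, every scene can be counted, however many sources it contains. For larger $\rho$ the limit is exactly $K$ sources. For scenes satisfying explicit genericity conditions there is no limit if $\rho\le 2K-1$, and for larger $\rho$ the limit is exactly $2K$. One enumerator attains all four limits with a single snapshot per frequency bin, as the number of bins in a fixed band grows. It also locates the sources, at the parametric rate if $\rho\le K/2$ and consistently for generic scenes if $\rho\le 2K-2$. The array needs no contiguous co-array, and the sources may have any dynamic range. The amount of data required depends on the scene.
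\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{linear} array of $N$ sensors measures correlations at $K$ distinct positive lags, and a sparse geometry can make $K$ as large as $N(N-1)/2$. Minimum redundancy arrays (MRA) and nested arrays arrange these correlations in an augmented covariance matrix (ACM) to find more uncorrelated sources than sensors \cite{Moffet,Pillai,Nested}. Direction finding needs the number of sources as an input, but the classical enumeration criteria need fewer sources than sensors and many snapshots \cite{WaxKailath}. For wideband sources, Liu and Buck \cite{LiuBuck} proposed letting bandwidth take the place of snapshots. Following Hinich \cite{Hinich}, they average spatial periodograms over frequency, and then apply their MDLgap criterion to a single ACM. Their simulations with flat spectra succeed with a handful of snapshots. However, their consistency proof needs many snapshots and equal signal eigenvalues, and the size of the ACM caps the count at $K$. This paper asks how far the idea can go: how many wideband sources can a given array count, by any method, when snapshots are scarce and the spectra are unknown?

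Earlier work approaches this question from several sides. First, methods that treat the frequency bins separately allow arbitrary spectra but keep the narrowband cap \cite{Han}. Second, when all spectra are proportional, each frequency contributes new virtual lags. This has been used to fill holes in the co-array \cite{BouDaher}, and Wang et al.\ \cite{Wang} resolve more sources than co-array degrees of freedom in simulations, even when the common spectrum is unknown. Third, Liang et al.\ \cite{Liang19,Liang21} derive Cram\'er--Rao bounds for flat, proportional and unrestricted spectra, and show that such bounds can exist beyond the narrowband limit. That analysis is local and takes the number of sources as given. Models between proportional and unrestricted spectra appear in imaging. Zhou and Dai \cite{ZhouDai} expand the frequency responses in a known Fourier basis, and radio interferometry uses low spectral rank as a regularizer \cite{HyperSARA}. To our knowledge, no global identifiability threshold is known for unknown spectra of a given rank.

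We show that the co-array limits the number of independent \emph{spectral shapes}, and that within this limit the number of sources is unrestricted. The shapes need not be known. The largest admissible rank is $\lfloor K/2\rfloor$ for all scenes and $2K-1$ for generic scenes. Above these thresholds the number of countable sources falls from infinity to exactly $K$ and $2K$. For example, the 6-element MRA of \cite{LiuBuck} can report at most 13 sources through its ACM. Given enough bins, with one snapshot each, it can count any number of sources whose spectra are mixtures of 6 unknown shapes, and generically of 25.

\section{Problem Formulation}

\subsection{Wideband Signal Model}

The $N\ge2$ sensors have distinct real positions $z_1,\dots,z_N$, scaled so that a planewave with frequency $f$ and directional cosine $u$ has phase $fz_nu$ at sensor $n$. Let $d_1<\dots<d_K$ be the distinct positive differences of the positions, and let $T=\{\pm d_1,\dots,\pm d_K\}$. The band is $I=[f_-,f_+]$ with $0<f_-<f_+$, and the bins are $f_m=f_-+m|I|/M$ for $m=1,\dots,M$.

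A \emph{scene} $S$ consists of $D\ge0$ distinct directions $u_i\in[-1,1]$ and integrable power spectra $p_i\ge0$ on $I$, each with positive integral. Its cross-spectra are
\begin{equation}
r(t,f)=\sum_{i=1}^D p_i(f)\,e^{jtfu_i}.
\end{equation}
We use the subband model of \cite{LiuBuck}, with more general noise. The phasor vectors $\mathbf x_l(f_m)$ for snapshots $l=1,\dots,L$ are independent over $l$ and $m$, with
\begin{equation}
\mathbf x_l(f_m)\sim CN(\mathbf 0,\mathbf R(f_m)),\qquad
[\mathbf R(f)]_{n,n'}=r(z_n-z_{n'},f)+\sigma_n^2(f)\,\delta_{nn'}.
\end{equation}
The noise spectra $\sigma_n^2$ are unknown, positive and continuous. A scene that generates data is always assumed to have continuous spectra. Merely integrable spectra arise in the proofs as limits.

Two scenes are \emph{equivalent} if their cross-spectra agree for all $t\in T$ and almost every $f\in I$. Equivalent scenes with continuous spectra $p_i$ and $p_i'$ give identically distributed data when their noise spectra are $1+\sum_ip_i'$ and $1+\sum_ip_i$, respectively.

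\subsection{Spectral Rank and Generic Scenes}

The \emph{spectral rank} $\rank S$ is the dimension of the span of $p_1,\dots,p_D$ in $L^1(I)$. If it equals $\kappa$ and $s_1,\dots,s_\kappa$ is a real basis of the span, then
\begin{equation}\label{factor}
p_i(f)=\sum_{a=1}^{\kappa}B_{ia}s_a(f),
\end{equation}
where $\mathbf B$ is real, has full column rank and has no zero row. Proportional spectra have rank one. Any number of emitters of $\rho$ spectral types, received at arbitrary levels, have rank at most $\rho$. Neither $\mathbf B$ nor the $s_a$ are known.

An \emph{exponential sum} is a finite complex combination of functions $e^{j\omega f}$ with real $\omega$. Unless it is identically zero, it has finitely many zeros in $I$. We call a scene \emph{generic} if the following conditions hold.
\begin{itemize}
\item[(G1)] The directions are linearly independent over the field $\mathbb F=\mathbb Q(d_1,\dots,d_K)$.
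\item[(G2)] No two sources have exactly the same spectrum. Proportional spectra at different levels are allowed.
\item[(G3)] If exponential sums $g_a$ satisfy $\sum_ag_as_a=0$ almost everywhere on $I$, then every $g_a$ is zero.
\end{itemize}

Condition (G1) holds for almost all directions because $\mathbb F$ is countable, and (G2) holds for almost all $\mathbf B$. Condition (G3) does not depend on the basis and is automatic in rank one. It holds for all rational spectra, since distinct exponentials are linearly independent over the rational functions.

More generally, (G3) fails only on a meager subset of $C(I)^\kappa$. To see this, consider the tuples that admit a relation with a unit coefficient vector and at most $n$ exponents, lying in $[-n,n]$ and at least $1/n$ apart. By compactness they form a closed set. This set misses the dense set of linearly independent polynomial tuples, so it is nowhere dense. The union over $n$ contains every tuple that violates (G3).

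\subsection{Enumeration Capacity}

Let $L\ge1$ be fixed, or any prescribed function of $M$. An enumerator is \emph{consistent} for a scene if $\Pr(\hat D\ne D)\to0$ as $M\to\infty$, whatever the noise spectra. For an integer $\rho\ge1$, the \emph{capacity} $C_{\rm all}(\rho)$ is the supremum of those $n$ for which one enumerator is consistent for every scene with $\rank S\le\rho$ and $D\le n$. The capacity $C_{\rm gen}(\rho)$ is defined in the same way for generic scenes.

\begin{theorem}\label{main}
For every linear array, every band and every $L\ge1$,
\begin{equation}
C_{\rm all}(\rho)=\begin{cases}\infty,&\rho\le K/2,\\ K,&\rho>K/2,\end{cases}
\qquad\qquad
C_{\rm gen}(\rho)=\begin{cases}\infty,&\rho\le 2K-1,\\ 2K,&\rho\ge2K.\end{cases}
\end{equation}
All four values are attained by the enumerator (\ref{enum}) below, which uses $\rho$ but no bound on $D$.
\end{theorem}

\section{Proposed Rank-Constrained Source Enumeration Scheme}

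The scheme averages the lag estimates over parts of the band, and reports the fewest sources of spectral rank at most $\rho$ that reproduce these averages. After defining it, we show that the true scene is the smallest explanation of the exact cross-spectra. We then prove consistency and the converse.

\subsection{Partial-Band Averaging and Enumeration Criterion}

Let $\hat r_{k,m}$ be the average of $x_{l,n}(f_m)x_{l,n'}^*(f_m)$ over the snapshots and over the sensor pairs with $z_n-z_{n'}=d_k$. Its mean is $r_{k,m}=r(d_k,f_m)$. With one snapshot, no individual $\hat r_{k,m}$ is accurate. We therefore measure $K\times M$ arrays in the norm
\begin{equation}
\|e\|=\max_{k\le K,\ h\le M}\Big|\frac1M\sum_{m=1}^he_{k,m}\Big|.
\end{equation}
For $g\in C^1(I)$, summation by parts gives
\begin{equation}\label{abel}
\Big|\frac1M\sum_{m=1}^Mg(f_m)e_{k,m}\Big|\le\big(\|g\|_\infty+|I|\,\|g'\|_\infty\big)\|e\|.
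\end{equation}

A \emph{fit of order $q$} consists of directions $\mathbf v\in[-1,1]^q$ and a nonnegative $q\times M$ matrix $\mathbf Q$ of rank at most $\rho$. Its \emph{power} is $M^{-1}\sum_{i,m}Q_{im}$, and it predicts
\[
r^{\mathbf v,\mathbf Q}_{k,m}=\sum_{i=1}^qQ_{im}e^{jd_kf_mv_i}.
\]
Let $\hat P$ be the average of $|x_{l,1}(f_m)|^2$ over $l$ and $m$. Let $J(q)$ be the minimum of $\|\hat r-r^{\mathbf v,\mathbf Q}\|$ over the compact set of fits of order $q$ with power at most $2\hat P$. The enumerator is
\begin{equation}\label{enum}
\hat D=\min\{0\le q\le M:\ J(q)\le\epsilon\hat P\},
\end{equation}
with $\hat D=M$ if no order qualifies. The default threshold is $\epsilon=\log(ML)/\sqrt{ML}$. A minimizing fit of order $\hat D$ supplies the direction estimates. Choosing the simplest model within a confidence region is a classical principle \cite{Donoho}. The main task here is to show that it selects the true scene.

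\subsection{Identifiability of Every Scene}

The lags sample one entire function at the points $d_1f,\dots,d_Kf$, which dilate together as $f$ varies. The next lemma exploits this. Its proof is the leading-term argument used for Wronskians \cite{BostanDumas}. For polynomials and lags in geometric progression, the determinant is the folded Wronskian of \cite{GK}.

\begin{lemma}\label{dilate}
If $\phi_1,\dots,\phi_n$ are linearly independent entire functions and $n\le K$, then the $K\times n$ matrix $[\phi_a(d_kf)]$ has rank $n$ for all but finitely many $f\in I$.
\end{lemma}

\begin{proof}
Gaussian elimination on the Taylor coefficients gives a basis with $\phi_a(\tau)=\tau^{h_a}(1+O(\tau))$ and $h_1<\dots<h_n$. As $f\to0$,
\[
\det[\phi_a(d_kf)]_{k,a\le n}=f^{h_1+\dots+h_n}\big(\det[d_k^{h_a}]_{k,a\le n}+O(f)\big).
\]
By Descartes' rule of signs, a nonzero real polynomial with at most $n$ terms has at most $n-1$ positive roots. Hence $\det[d_k^{h_a}]\ne0$. The left side is therefore a nonzero entire function of $f$.
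\end{proof}

For pure exponentials, all $2K$ lags can be used. Given distinct $t_1,\dots,t_n$ and distinct $u_1,\dots,u_n$, the exponential series and the Cauchy--Binet formula give
\begin{equation}\label{vdm}
\det[e^{jt_kfu_i}]=(jf)^{n(n-1)/2}\left(\frac{\prod_{k<k'}(t_{k'}-t_k)\prod_{i<i'}(u_{i'}-u_i)}{0!\,1!\cdots(n-1)!}+O(f)\right),
\end{equation}
so this determinant is not identically zero either.

\begin{proposition}\label{all}
Let $S$ and $S'$ be equivalent scenes with $D$ and $D'$ sources. If $\rank S+\rank S'\le K$, or if $D+D'\le2K$, then $S=S'$.
\end{proposition}

\begin{proof}
Let $S'$ have directions $v_i$ and spectra $p'_i$, and set
\[
F_f(\tau)=\sum_ip_i(f)e^{j\tau u_i}-\sum_ip_i'(f)e^{j\tau v_i}.
\]
Equivalence means that $F_f(tf)=0$ for $t\in T$ and almost every $f$. By (\ref{factor}), almost all $F_f$ lie in one space of entire functions of dimension at most $\rank S+\rank S'$. Under the first hypothesis, Lemma \ref{dilate} applied to a basis of this space gives $F_f\equiv0$ for almost every $f$. Under the second, (\ref{vdm}) applied to the union of the directions gives the same conclusion. Distinct exponentials are linearly independent, so the directions and spectra coincide.
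\end{proof}

\subsection{Identifiability of Generic Scenes}

Genericity of the true scene raises the admissible rank by a factor of about four. The competing scene need not be generic.

\begin{proposition}\label{gen}
Let $S$ be a generic scene with $D$ sources, and let $S'$ be any equivalent scene with $D'$ sources.
\begin{itemize}
\item[(a)] If $\rank S'\le2K-1$, then $D'\ge D$.
\item[(b)] If $\rank S'\le2K-2$ and $D'=D$, then $S'=S$.
\end{itemize}
\end{proposition}

We may assume $D\ge1$. The proof eliminates the spectra and then treats independent directions as independent variables, a standard device for exponential sums \cite{Ritt}.

Choose a basis $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_n)$ of the $\mathbb F$-span of the directions $u_i$ of $S$ and $v_i$ of $S'$. Write $[u]\in\mathbb F^n$ for the coordinate vector of $u$. Let $\mathcal R$ be the ring of finite complex combinations of the functions $e^{j\mathbf w\cdot\boldsymbol\xi}$ of $\boldsymbol\xi\in\mathbb R^n$, with $\mathbf w\in\mathbb F^n$. Its elements are analytic, so it has no zero divisors. The substitution $\boldsymbol\xi=f\boldsymbol\gamma$ maps nonzero elements to nonzero exponential sums, because $\mathbf w\mapsto\mathbf w\cdot\boldsymbol\gamma$ is injective.

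Factor both scenes as in (\ref{factor}), and let $V$ and $W$ be the complex spans of
\[
\Phi_a(\boldsymbol\xi)=\sum_iB_{ia}e^{j[u_i]\cdot\boldsymbol\xi}
\qquad\text{and}\qquad
\Psi_b(\boldsymbol\xi)=\sum_iB'_{ib}e^{j[v_i]\cdot\boldsymbol\xi},
\]
respectively. Then $\dim W=\rank S'$. For $c=(c_t)_{t\in T}$ with entries in $\mathcal R$, and for $F\in\mathcal R$, define
\[
c[F](\boldsymbol\xi)=\sum_{t\in T}c_t(\boldsymbol\xi)F(t\boldsymbol\xi).
\]
This belongs to $\mathcal R$ because $T\subset\mathbb F$. We say that $c$ \emph{annihilates} $F$ if $c[F]=0$.

\begin{lemma}\label{ann}
Every $c$ that annihilates $W$ also annihilates $V$.
\end{lemma}

\begin{proof}
Equivalence states that $\sum_as_a(f)\Phi_a(tf\boldsymbol\gamma)=\sum_bs_b'(f)\Psi_b(tf\boldsymbol\gamma)$ almost everywhere. Multiplying by $c_t(f\boldsymbol\gamma)$ and summing over $t$ gives $\sum_as_a(f)\,c[\Phi_a](f\boldsymbol\gamma)=0$. By (G3), each exponential sum $c[\Phi_a](f\boldsymbol\gamma)$ vanishes. Hence $c[\Phi_a]=0$.
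\end{proof}

\begin{proof}[Proof of Proposition \ref{gen}(a)]
By (G1) we can choose the basis with $\gamma_i=u_i$ for $i\le D$. Then $[u_i]$ is the unit vector $\mathbf e_i$. We prove
\begin{equation}\label{span}
\mathbf e_1,\dots,\mathbf e_D\in\operatorname{span}_{\mathbb R}\{[v_1],\dots,[v_{D'}]\},
\end{equation}
which implies $D'\ge D$. If (\ref{span}) fails, some $\boldsymbol\zeta\in\mathbb R^n$ is orthogonal to every $[v_i]$ and has $\mu=\max_{i\le D}|\zeta_i|>0$.

The matrix $[\Psi_b(t\boldsymbol\xi)]$ has $2K$ rows and fewer columns. By Cramer's rule, it has a nonzero left null vector $c$ whose entries are polynomials in the matrix entries. Thus $c$ annihilates $W$, and $c(\boldsymbol\xi+y\boldsymbol\zeta)=c(\boldsymbol\xi)$ for all real $y$. For every real vector $\mathbf b$ in the column space of $\mathbf B$, Lemma \ref{ann} evaluated at $\boldsymbol\xi+y\boldsymbol\zeta$ gives
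\[
\sum_{t\in T}c_t(\boldsymbol\xi)\sum_{i=1}^Db_ie^{jt\xi_i}e^{jt\zeta_iy}=0 .
\]
Let $d$ be the largest $|t|$ with $c_t\ne0$. Put $H_\pm=\{i\le D:\zeta_i=\pm\mu\}$ and $\Phi^\pm(\boldsymbol\xi)=\sum_{i\in H_\pm}b_ie^{j\xi_i}$. The coefficients of $e^{jd\mu y}$ and $e^{-jd\mu y}$ must vanish, so
\[
\begin{bmatrix}\Phi^+(d\boldsymbol\xi)&\Phi^-(-d\boldsymbol\xi)\\ \Phi^-(d\boldsymbol\xi)&\Phi^+(-d\boldsymbol\xi)\end{bmatrix}
\begin{bmatrix}c_d\\c_{-d}\end{bmatrix}=\mathbf 0 .
\]
The vector is nonzero and $\mathcal R$ has no zero divisors, so the determinant is zero. After rescaling $\boldsymbol\xi$, this reads
\begin{equation}\label{auto}
\sum_{i,i'\in H_+}b_ib_{i'}e^{j(\xi_i-\xi_{i'})}=\sum_{i,i'\in H_-}b_ib_{i'}e^{j(\xi_i-\xi_{i'})}.
\end{equation}

Since $\mathbf B$ has no zero row, we can choose $\mathbf b$ with no zero entry. The sets $H_\pm$ are disjoint, so a term with $i\ne i'$ in (\ref{auto}) cannot cancel. Each set therefore has at most one element. One set is nonempty, and the constant terms then force both to be nonempty, say $H_+=\{i\}$ and $H_-=\{i'\}$. Now (\ref{auto}) says that $b_i^2=b_{i'}^2$ for every $\mathbf b$ in the column space. Taking $\mathbf b=(p_1(f),\dots,p_D(f))$, which is nonnegative, gives $p_i=p_{i'}$. This contradicts (G2).
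\end{proof}

\begin{proof}[Proof of Proposition \ref{gen}(b)]
When $D'=D$, (\ref{span}) shows that the $[v_i]$ are linearly independent and span the same space as $\mathbf e_1,\dots,\mathbf e_D$. So $v_1,\dots,v_D$ is an $\mathbb F$-basis of the span of all the directions, and we now take it as $\boldsymbol\gamma$. Then $W$ consists of combinations of $e^{j\xi_1},\dots,e^{j\xi_D}$, and each variable occurs in some member of $W$. Put $\kappa=\dim W$. Since $1\le\kappa\le2K-2$, we have $K\ge2$.

Let $\overline W$ be the space of all $F\in\mathcal R$ that are annihilated by every annihilator of $W$. Lemma \ref{ann} gives $V\subset\overline W$. We show that $\overline W=W$.

\textit{Step 1: Nonzero minors.} Let $F_a=\sum_{i=0}^DG_{ia}e^{j\xi_i}$, $a=1,\dots,h$, be linearly independent, with the convention $\xi_0=0$. For any $h$-element set $T_1\subset T$, multilinearity in the rows gives
\begin{equation}\label{minor}
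\det[F_a(t\boldsymbol\xi)]_{t\in T_1,\,a\le h}=\sum_\pi\det[G_{\pi(t),a}]\,\exp\Big(j\sum_{t\in T_1}t\,\xi_{\pi(t)}\Big)\ne0 .
\end{equation}
Here $\pi$ runs over the injections from $T_1$ to $\{0,\dots,D\}$. The lags are distinct and nonzero, so different injections give different exponents. Some coefficient is nonzero because $[G_{ia}]$ has rank $h$.

\textit{Step 2: One variable at a time.} Fix $i$ and write $y=\xi_i$. Choose a basis of $W$ in which $\Psi_1-e^{jy}$ and $\Psi_2,\dots,\Psi_\kappa$ do not depend on $y$. Put $\alpha=d_K$ and $\beta=d_{K-1}$. Since $\kappa-1\le2K-3$, there is a set $T_0\subset T\setminus\{\alpha,-\alpha,\beta\}$ with $\kappa-1$ elements. Every $t\in T_0$ satisfies $-\beta\le t<\beta$.

For $\tau\in\{\alpha,-\alpha,\beta\}$, let $\Lambda_\tau[F]$ be the determinant with rows $(F(t\boldsymbol\xi),\Psi_2(t\boldsymbol\xi),\dots,\Psi_\kappa(t\boldsymbol\xi))$, taken first for $t=\tau$ and then for $t\in T_0$. Expanding along the first column,
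\[
\Lambda_\tau[F]=\Delta\,F(\tau\boldsymbol\xi)+\sum_{t\in T_0}\Delta_{\tau,t}\,F(t\boldsymbol\xi).
\]
The coefficients do not depend on $y$, and $\Delta\ne0$ by (\ref{minor}), with $\Delta=1$ if $\kappa=1$. The functional $\Lambda_\tau[\Psi_1]\Lambda_\alpha-\Lambda_\alpha[\Psi_1]\Lambda_\tau$ annihilates $W$. Hence every $F\in\overline W$ satisfies
\begin{equation}\label{cross}
\Lambda_\tau[\Psi_1]\,\Lambda_\alpha[F]=\Lambda_\alpha[\Psi_1]\,\Lambda_\tau[F].
\end{equation}

Write $F=\sum_\omega F_\omega(\boldsymbol\xi')e^{j\omega y}$, where $\boldsymbol\xi'$ collects the other variables. Call the largest $\omega$ that occurs the degree. Degrees add under multiplication. The leading terms of $\Lambda_\alpha[\Psi_1]$ and $\Lambda_\beta[\Psi_1]$ are $\Delta e^{j\alpha y}$ and $\Delta e^{j\beta y}$, and $\Lambda_{-\alpha}[\Psi_1]$ has degree less than $\alpha$.

Suppose that $F\in\overline W$ depends on $y$, and let $\mu=\max\{|\omega|:F_\omega\ne0\}>0$. If $F_{-\mu}\ne0$, then $\Lambda_{-\alpha}[F]$ has degree $\alpha\mu$. For $\tau=-\alpha$, the right side of (\ref{cross}) then has degree $\alpha+\alpha\mu$, while the left side has smaller degree. Hence $F_{-\mu}=0$ and $F_\mu\ne0$.

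It follows that for $\tau\in\{\alpha,\beta\}$ the leading term of $\Lambda_\tau[F]$ is $\Delta F_\mu(\tau\boldsymbol\xi')e^{j\tau\mu y}$. Comparing leading terms in (\ref{cross}) for $\tau=\beta$ gives
\[
\beta+\alpha\mu=\alpha+\beta\mu,\qquad F_\mu(\alpha\boldsymbol\xi')=F_\mu(\beta\boldsymbol\xi').
\]
The first equation gives $\mu=1$. Iterating the second gives $F_\mu(\boldsymbol\xi')=F_\mu((\beta/\alpha)^h\boldsymbol\xi')\to F_\mu(\mathbf 0)$, so $F_\mu$ is constant.

Thus every member of $\overline W$ that depends on $y$ contains $e^{jy}$ with a nonzero constant coefficient. The function $F-F_\mu\Psi_1$ belongs to $\overline W$ and has no such term, so it does not depend on $y$.

\textit{Step 3: Conclusion.} By Step 2, the variable $\xi_i$ can occur in $F\in\overline W$ only through the term $e^{j\xi_i}$. So $F$ is a combination of $1,e^{j\xi_1},\dots,e^{j\xi_D}$. If $F\notin W$, then (\ref{minor}) applied to $F,\Psi_1,\dots,\Psi_\kappa$ gives a nonzero determinant. Its cofactors along the first column annihilate $W$ but not $F$, which is impossible. Therefore $V\subset\overline W=W$.

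Every $u_i$ is consequently one of the $v_i$, and we may relabel so that $u_i=v_i$. For almost every $f$, the function $\sum_i(p_i(f)-p_i'(f))e^{j\xi_i}$ lies in $W$ and vanishes at $\boldsymbol\xi=tf\boldsymbol\gamma$ for all $t\in T$. By (\ref{minor}), the matrix $[\Psi_b(tf\boldsymbol\gamma)]$ has full column rank for all but finitely many $f\in I$. Hence $p_i=p_i'$ almost everywhere.
\end{proof}

\subsection{Consistency Proof for Source Enumeration}

Call a scene \emph{$\rho$-minimal} if it has rank at most $\rho$ and no equivalent scene of rank at most $\rho$ has fewer sources. This subsection shows that minimality alone makes (\ref{enum}) consistent. Once there are enough bins, the error bound depends on $M$ and $L$ only through their product.

\begin{theorem}\label{cons}
Let the data come from a $\rho$-minimal scene $S$ with continuous spectra. There are positive constants $M_0,\epsilon_0,c_0$, depending on the scene, noise, array, band and $\rho$, such that
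\begin{equation}\label{err}
\Pr(\hat D\ne D)\le(4K+2)\,e^{-c_0ML\epsilon^2}
\end{equation}
for all $M\ge M_0$, $L\ge1$ and $0<\epsilon\le\epsilon_0$. In particular, the default threshold is consistent. With that threshold, as $M\to\infty$ and up to relabeling:
\begin{itemize}
\item[(a)] if $S$ is generic and $\rho\le2K-2$, the direction estimates converge in probability to the true directions;
\item[(b)] if $\rho\le K/2$, their errors are $O_P((ML)^{-1/2})$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $P>0$ be the mean of $[\mathbf R(f)]_{1,1}$ over $I$, and let $P_M=E\hat P$. Take $M_0\ge D$ large enough that $|P_M-P|\le P/4$ for $M\ge M_0$.

The centered lag products are independent across $(l,m)$ and uniformly subexponential. Bernstein's inequality \cite[Sec.~2.8]{Vershynin} also holds for their largest partial sum, by applying Doob's inequality to the exponential submartingale in its proof. A union bound over the real and imaginary parts at the $K$ lags, and over $\hat P$, gives
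\begin{equation}\label{bern}
\Pr\big(\max\{\|\hat r-r\|,|\hat P-P_M|\}>\epsilon P/4\big)\le(4K+2)\,e^{-c_0ML\epsilon^2},\qquad0<\epsilon\le1 .
\end{equation}
We work outside this event. Then $P/2\le\hat P\le3P/2$.

\textit{Case 1: Over-estimation.} The true directions, with $Q_{im}=p_i(f_m)$, form a fit of order $D$. Its power is at most $P_M\le\hat P+P/4\le2\hat P$. Hence $J(D)\le\|\hat r-r\|\le\epsilon\hat P$, and $\hat D\le D$.

\textit{Case 2: Under-estimation.} Any fit accepted by (\ref{enum}) has power at most $3P$ and satisfies $\|r-r^{\mathbf v,\mathbf Q}\|\le2\epsilon P$. It suffices to show that, for large $M$, fits of order less than $D$ and power at most $3P$ stay a fixed positive distance from $r$. Suppose not. Then for some $q<D$ there is a sequence of such fits of order $q$, with $M\to\infty$ and $\|r-r^{\mathbf v,\mathbf Q}\|\to0$.

For each fit, choose a subspace of $\mathbb R^q$ of dimension $\min(\rho,q)$ that contains the columns of $\mathbf Q$. Pass to a subsequence along which these subspaces converge to a subspace $\mathcal E$, the directions converge to $v_i^*$, and the measures $(|I|/M)\sum_mQ_{im}\delta_{f_m}$ converge weakly to measures $\nu_i\ge0$. The power bound makes the last step possible. The vector measure $(\nu_i)$ takes values in $\mathcal E$. Testing against $g\in C^1(I)$ and using (\ref{abel}) yields
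\[
\sum_{i=1}^qe^{jd_kfv_i^*}\,d\nu_i(f)=r(d_k,f)\,df,\qquad k=1,\dots,K .
\]

Take absolutely continuous parts on both sides. The densities $p_i'\ge0$ of these parts of the $\nu_i$ satisfy $\sum_ip_i'(f)e^{jd_kfv_i^*}=r(d_k,f)$ almost everywhere. Conjugation gives the negative lags. The vector $(p_i'(f))$ lies in $\mathcal E$ almost everywhere, so the $p_i'$ span at most $\rho$ dimensions. Merge equal directions and discard zero spectra. The result is a scene equivalent to $S$, with rank at most $\rho$ and at most $q$ sources. This contradicts minimality, and (\ref{err}) follows.

\textit{Directions in (a).} Apply the limit argument of Case 2 with $q=D$. By Proposition \ref{gen}, every limit scene equals $S$. So every limit $\mathbf v^*$ is a permutation of the true directions. Since $\epsilon\to0$, this proves (a).

\textit{Directions in (b).} Let $D\ge1$. Consider any fit of order $D$, and put $e=r-r^{\mathbf v,\mathbf Q}$. We show that for large $M$ its direction error is $O(\|e\|)$, uniformly over the fits. The functions
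\[
F_m(\tau)=\sum_ip_i(f_m)e^{j\tau u_i}-\sum_iQ_{im}e^{j\tau v_i}
\]
solve the differential equation $\prod_i(\partial_\tau-ju_i)(\partial_\tau-jv_i)F=0$, of order $2D$. Their initial vectors $\mathbf a_m=(F_m^{(h)}(0))_{0\le h<2D}$ span at most $2\rho\le K$ dimensions. They therefore lie in the range of a matrix $\mathbf U$ with $\min(K,2D)$ orthonormal columns.

Let $\phi_a$ be the solution whose initial vector is column $a$ of $\mathbf U$. Set $\mathbf G(f)=[\phi_a(d_kf)]$ and $g=\det(\mathbf G^H\mathbf G)\ge0$. Both $\mathbf G$ and $\partial_f\mathbf G$ are continuous on the compact set of all $(f,\mathbf v,\mathbf U)$, including the points where directions coincide. Column $m$ of $e$ is $e_{\cdot,m}=\mathbf G(f_m)\mathbf U^H\mathbf a_m$, so
\[
g(f_m)\,\mathbf a_m=\big[\mathbf U\adj(\mathbf G^H\mathbf G)\mathbf G^H\big](f_m)\;e_{\cdot,m}.
\]
By (\ref{abel}), $M^{-1}\sum_mg(f_m)\mathbf a_m=O(\|e\|)$. In other words, the first $2D$ moments of $\sum_i\bar p_i\delta_{u_i}-\sum_i\bar q_i\delta_{v_i}$ are $O(\|e\|)$, where
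\[
\bar p_i=\frac1M\sum_mg(f_m)p_i(f_m),\qquad\bar q_i=\frac1M\sum_mg(f_m)Q_{im}.
\]
Lemma \ref{dilate} gives $\int_Igp_i\,df>0$ for every $(\mathbf v,\mathbf U)$. By compactness and uniform convergence of the Riemann sums, the $\bar p_i$ are bounded below by a positive constant for large $M$.

As in moment comparisons for mixtures \cite{WuYang}, integrate the polynomial $\prod_h(u-v_h)\prod_{h\ne i}(u-u_h)$, which has degree $2D-1$. This gives $\prod_h|u_i-v_h|=O(\|e\|)$ for each $i$. If $\|e\|$ is small, each $u_i$ has some $v_h$ within a third of the minimum source spacing. There are only $D$ fitted directions, so each $u_i$ has exactly one. The other factors are then bounded below, and the direction error is $O(\|e\|)$. If $\|e\|$ is not small, this bound is trivial.

For the minimizing fit, Case 1 gives $\|e\|\le2\|\hat r-r\|$. By (\ref{bern}), this is $O_P((ML)^{-1/2})$.
\end{proof}

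The lower bounds in Theorem \ref{main} now follow. Let $\rank S\le\rho$. By Proposition \ref{all}, $S$ is $\rho$-minimal if $\rho\le K/2$ or if $D\le K$. By Proposition \ref{gen}(a), a generic $S$ is $\rho$-minimal if $\rho\le2K-1$. It is also $\rho$-minimal if $D\le2K$, because a scene with fewer sources then has rank at most $2K-1$.

\subsection{Converse Proof for the Enumeration Capacity}

No enumerator is consistent for two equivalent scenes with different numbers of sources, since suitable noise spectra make their data identically distributed. We construct such a pair just above each threshold.

\textit{Case 1: All scenes, $\rho>K/2$.} Choose $\delta>0$ with $K\delta\le1$ and $\delta d_Kf_+<\pi/2$. Define $w_a(f)$ by
\begin{equation}\label{prod}
\prod_{k=1}^K\big(\cos(\delta d_kf)+\cos\theta\big)=\sum_{a=-K}^Kw_a(f)e^{ja\theta}.
\end{equation}
Each factor has three positive Fourier coefficients, so $w_a=w_{-a}$ is positive and continuous on $I$. The product vanishes at $\theta=\pi+\delta tf$ for every $t\in T$, which gives
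\[
\sum_{a\text{ even}}w_a(f)e^{jtfa\delta}=\sum_{a\text{ odd}}w_a(f)e^{jtfa\delta}.
\]
The sources with directions $a\delta$ and spectra $w_a$ thus split by parity into two equivalent scenes. One has $K$ sources and the other has $K+1$. Since $w_a=w_{-a}$, both have rank at most $\lfloor K/2\rfloor+1\le\rho$. Hence $C_{\rm all}(\rho)\le K$.

\textit{Case 2: Generic scenes, $\rho\ge2K$.} Take $\mathbb F$-independent directions $u_1,\dots,u_{2K+1}$. By (\ref{vdm}), after multiplying them by a small positive rational number, the matrix $\mathbf A(f)=[e^{jtfu_i}]_{t\in T,\,i\le2K}$ is invertible throughout $I$. Put
\[
\mathbf h(f)=\mathbf A(f)^{-1}\big(e^{jtfu_{2K+1}}\big)_{t\in T}.
\]
This vector is real, because conjugation only exchanges the equations for $t$ and $-t$.

Let $\mathbf s=(s_1,\dots,s_{2K})^{\mathsf T}$ be positive continuous functions satisfying (G3), such as $s_a=f^a$. Let $\boldsymbol\eta$ be a vector with small positive entries. Give the $2K+1$ directions the spectra $s_1,\dots,s_{2K},\boldsymbol\eta^{\mathsf T}\mathbf s$. This scene is generic and has rank $2K$. It is equivalent to the scene with directions $u_1,\dots,u_{2K}$ and spectra
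\begin{equation}\label{twin}
\mathbf p=(\mathbf I+\mathbf h\boldsymbol\eta^{\mathsf T})\,\mathbf s .
\end{equation}
For small $\boldsymbol\eta$, these spectra are positive and the matrix in (\ref{twin}) is invertible on $I$.

It remains to check that the second scene is generic. Suppose that $\mathbf g^{\mathsf T}\mathbf p=0$ for a vector $\mathbf g$ of exponential sums. The row $(\det\mathbf A)\,\mathbf g^{\mathsf T}(\mathbf I+\mathbf h\boldsymbol\eta^{\mathsf T})$ consists of exponential sums, and its product with $\mathbf s$ is zero. By (G3) for $\mathbf s$ this row vanishes, so $\mathbf g=\mathbf 0$. Thus the $p_i$ are linearly independent and satisfy (G2) and (G3). Hence $C_{\rm gen}(\rho)\le2K$, which completes the proof of Theorem \ref{main}. $\blacksquare$

The thresholds owe little to the unknown noise. Both constructions remain valid when the lag $0$ is added to $T$, and they then give pairs with equal total power at every frequency. The ranks become at most $\lfloor(K+1)/2\rfloor+1$ and $2K+1$. Knowing the noise spectra could therefore raise each rank threshold by at most one.

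\section{Examples}

\subsection{Enumerating more sources than lags}

The table lists the largest spectral rank at which several arrays have infinite capacity.

\begin{center}
\begin{tabular}{lccc}
\hline
Sensor positions&$K$&All scenes&Generic scenes\\
\hline
$[0,1]$&1&none&1\\
$[0,1,3]$&3&1&5\\
$[0,1,4,6]$&6&3&11\\
$[1,2,5,6,12,14]$, the MRA of \cite{LiuBuck}&13&6&25\\
$[0,1,4,10,12,17]$&15&7&29\\
$N$ sensors with distinct differences&$N(N-1)/2$&$\lfloor N(N-1)/4\rfloor$&$N^2-N-1$\\
\hline
\end{tabular}
\end{center}

Sources that share one unknown spectral shape have rank one. This includes the flat, equal-power scenes simulated in \cite{LiuBuck}. Any three sensors consistently count and locate any number of such sources. Two sensors cannot count all such scenes, but they do count those with distinct powers and directions satisfying (G1).

In general, the fewest sensors that give infinite capacity at rank $\rho$ is asymptotically $2\sqrt\rho$ for all scenes and $\sqrt\rho$ for generic scenes. Holes in the co-array do not affect these numbers, so any array with distinct differences is optimal for this purpose.

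\subsection{Data required for many sources}

The constants in Theorem \ref{cons} must depend on the scene. Take the Gauss--Legendre rules with $D$ and $D+1$ nodes, normalized to total weight one. Use the nodes as directions and the weights as flat spectra. These two rank-one scenes share their first $2D$ moments, so by Taylor's theorem their cross-spectra differ by at most
\[
\frac{2\,(d_Kf_+)^{2D}}{(2D)!}.
\]
In unit white noise, the Kullback--Leibler divergence between the two data sets is at most $N^2ML$ times the square of this quantity. On a fixed array and band, the product $ML$ needed to distinguish them therefore grows faster than exponentially in $D$. Low spectral rank removes the limit set by the number of lags, but sources packed far more densely than the aperture resolves remain expensive to count.

\section{Conclusion}

This paper determined the enumeration capacity of every linear array for uncorrelated Gaussian wideband sources with unknown continuous spectra of bounded rank and unknown noise spectra. The capacity is infinite up to rank $\lfloor K/2\rfloor$ for all scenes and up to rank $2K-1$ for generic scenes. Beyond these ranks it equals $K$ and $2K$. One snapshot per bin attains these limits as the number of bins grows, and additional snapshots do not raise them. Three questions remain open. The enumerator requires a nonconvex minimization, for which we give no efficient algorithm. At rank $2K-1$ we prove recovery of the number of sources but not of their directions. Finally, explicit sample sizes for well-separated sources would show how much of this capacity is available at practical time-bandwidth products.

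\end{document}
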